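# OPTIMAL SAMPLE SIZE FOR FEATURE SELECTION WITH DEPENDENT CATEGORICAL FACTORS AND A RANDOM RESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response with finitely many values depends, through an unknown conditional law, on $m$ out of $d\ge 2m$ arbitrarily dependent factors with $r$ levels each. We determine the minimax loss of mutual information when $m$ factors are selected from $n$ observations. The answer is sharp up to constants if the conditional probabilities are bounded away from zero, and up to a squared logarithm otherwise. A small fixed loss requires of order $N^{6/7}\Lambda^{1/7}+\Lambda$ observations, where $N=r^m$ and $\Lambda=m\log(d/m)$. The optimal procedure compares candidate sets in pairs. Maximizing an estimate of mutual information, or any score computed for each set separately, is not optimal: for fixed $r$, any $\gamma>0$ and large $m$, every such rule fails with $N^{1-\gamma}$ observations at an information gap depending only on $r$ and $\gamma$.

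**Keywords:** feature selection, mutual information, minimax risk, matched pairs, graph Laplacian.

## 1. Introduction

A common way to select features is to estimate how much information each candidate set carries about the response and to keep the best set, see, e.g., [13]. Kozhevin [9] proved that this is consistent in the mixed model when the nearest neighbor estimates of [5] are used. Consistency leaves open how many observations the task requires, and whether estimating mutual information is the right way to use them. We answer both questions for factors with finitely many levels, such as genotypes. Section 4 transfers the answers to the mixed model with a piecewise constant conditional law.

Let $X=(X_1,\dots,X_d)$ take values in $\{1,\dots,r\}^d$, $r\ge2$, and let $Y$ take values in a set $M$ of $q\ge2$ elements. The law of $X$ is unknown and arbitrary. Denote by $Q_m$ the family of $m$-element subsets of $\{1,\dots,d\}$, and put $X_L=(X_j)_{j\in L}$ and $f_y(x)=\mathsf P(Y=y\mid X=x)$.

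**Definition 1.** *A set $S$ is relevant if, for every $y\in M$, the variable $f_y(X)$ is almost surely a function of $X_S$.*

Let $\mathcal P_\kappa$ consist of all laws of $(X,Y)$ that have a relevant set $S\in Q_m$ and satisfy $f_y(X)\ge\kappa$ a.s. for all $y$. The quality of a set $L$ is measured by the information it loses,
$$\Delta(L):=I(X;Y)-I(X_L;Y),$$
which vanishes exactly when $L$ is relevant. We also use the quadratic loss
$$\delta(L):=\sum_{y\in M}\mathsf E\operatorname{Var}(f_y(X)\mid X_L)\le 1 .$$
The Kullback–Leibler divergence $D_{KL}$ does not exceed the $\chi^2$-divergence, so
$$\Delta(L)\le\delta(L)/\kappa\quad\text{on }\mathcal P_\kappa,\ \kappa>0. \tag{1}$$

Throughout, $d\ge2m$ and
$$N:=r^m,\qquad \Lambda:=m\log\frac dm,\qquad \psi(t):=\min\Big\{1,\ \frac{N^{3/4}\,(t\min(n,N))^{1/8}+t}{n}\Big\}.$$
Our main result (Theorems 1 and 3) is that, for $0<\kappa\le1/(4q)$,
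$$\inf_{\widehat L}\ \sup_{\mathcal P_\kappa}\ \mathsf E\,\Delta(\widehat L)\asymp\psi(\Lambda). \tag{2}$$
The infimum is over all randomized rules $\widehat L\in Q_m$ based on $n$ independent observations, and the constants depend only on $q$ and $\kappa$. Thus, for $\varepsilon$ below a constant, the sample size needed for expected loss $\varepsilon$ has order
$$\min\Big\{\frac{N^{6/7}\Lambda^{1/7}}{\varepsilon^{8/7}},\ \frac{N^{7/8}\Lambda^{1/8}}{\varepsilon}\Big\}+\frac{\Lambda}{\varepsilon}.$$
In particular, features can be selected from far fewer observations than there are values of $X_S$. Theorem 2 treats $\kappa=0$. Theorem 4 shows that no rule which scores the sets separately attains (2).

The closest earlier result is due to Beretta, Harms and Koch [2]. For binary factors and a response that is a *deterministic* function of $X_S$, they found the sample size $(\sqrt{N\Lambda}+\Lambda)/\varepsilon$ under misclassification loss. In that setting two observations with equal $X_L$ and different responses refute $L$, which is no longer true for a random response. Other sharp conditions concern smooth regression functions [8], or independent factors and a known observation model [1].

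The exponents $6/7$ and $7/8$ were found by Canonne, Diakonikolas, Kane and Stewart [6] for testing conditional independence of two *binary* variables given an $N$-valued one. Seyfried, Sen and Tomamichel [12] studied the version with conditional mutual information. Our lower bound adapts the device of [6], in which three moments are matched and light cells are hidden among heavy ones.

The upper bounds of [6, 12] do not give (2). Adding factors to $L$ one at a time misses interactions such as parity, so $X_L$ has to be tested against another *$N$-valued* variable. Those bounds then exceed $N^{5/4}$. The main new step here is a comparison whose cost does not grow when the binary competitor is replaced by an $N$-valued relevant one.

## 2. Identification of relevant factors

Let $(X^i,Y^i)$, $i\in\mathbb N$, be independent copies of $(X,Y)$, of which the first $n$ are observed. Draw an independent Poisson variable $\nu$ with mean $n/2$ and retain the first $\min(\nu,n)$ observations.

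Fix $L,L'\in Q_m$ and $y\in M$. Call the values $z$ of $X_L$ *cells*, and let $K_z$ be the number of retained observations in cell $z$. Within each cell, match the first observation with the second, the third with the fourth, and so on. This gives $J_z=\lfloor K_z/2\rfloor$ disjoint pairs. For a pair $e=(i,i')$ set
$$\eta_e:=\mathbb I\{Y^i=y\}-\mathbb I\{Y^{i'}=y\},\qquad x_e:=\mathbf 1_{X^i_{L'}}-\mathbf 1_{X^{i'}_{L'}}\in\mathbb R^N,$$
where $\mathbf 1_v$ is the coordinate vector indexed by $v$. The pairs form the edges of a multigraph on the values of $X_{L'}$, with Laplacian $\sum_e x_ex_e^\top$. Introduce
$$W:=\Big(I+\sum_e x_ex_e^\top\Big)^{-1},\qquad A_{ee'}:=x_e^\top Wx_{e'},$$
$$w_{ee'}:=\begin{cases}0,&e=e',\\ 1+4/J_z,& e\ne e'\text{ both lie in cell } z,\\ 1,&\text{otherwise},\end{cases}$$
and
$$T_y(L,L'):=\sum_{e,e'}w_{ee'}A_{ee'}\eta_e\eta_{e'}.$$
A large value of $T_y(L,L')$ indicates that $X_{L'}$ explains differences in the response between observations with equal $X_L$. The selected set is
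$$\widehat S\in\arg\min_{L\in Q_m}\ \max_{L'\in Q_m,\ y\in M}T_y(L,L'). \tag{3}$$

Selection by pairwise tests is classical, see [3], and matching within cells is also used in [12]. The matrix $W$ plays the role that division by observed counts has in the two-sample statistic of [7]. The extra weight $4/J_z$ compensates for the fact that the numbers of pairs are not Poisson.

## 3. Main results

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Note that $\psi(at)\le a\psi(t)$ for $a\ge1$. Three known facts will be used.

**(A)** *Hanson–Wright inequality* [11]. If $\zeta$ has independent centered components with $|\zeta_e|\le2$ and $H$ is a matrix with zero diagonal, then
$$\mathsf P\big(|\zeta^\top H\zeta|>C(\|H\|_F\sqrt t+\|H\|t)\big)\le2e^{-t}.$$

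**(B)** *Entropy inequalities.* For $F>0$ let $\operatorname{Ent}F=\mathsf EF\log F-\mathsf EF\log\mathsf EF$. Let $\Psi(u,v)=u\log(u/v)-u+v$, which is jointly convex. Then
$$\mathsf E(ZF)\le\operatorname{Ent}F+\mathsf EF\log\mathsf Ee^Z.$$
If $F$ is a function of independent variables and $F_i>0$ does not depend on the $i$-th of them, then $\operatorname{Ent}F\le\sum_i\mathsf E\Psi(F,F_i)$, see [4, Chapters 4 and 6]. If $K=(K_z)$ has independent Poisson components and $G>0$, then Wu's inequality [15] reads
$$\operatorname{Ent}G(K)\le\sum_z\mathsf E\,K_z\Psi\big(G(K),G(K-\mathbf 1_z)\big).$$

**(C)** *Witsenhausen's theorem* [14]. If the pairs $(U_i,V_i)$ are independent and each has maximal correlation at most $\rho$, then the vectors $(U_i)_i$ and $(V_i)_i$ have maximal correlation at most $\rho$.

**Theorem 1.** *There is $C=C(q)$ such that, for every law in $\mathcal P_0$ and every $t\ge0$, the set (3) satisfies*
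$$\mathsf P\big(\delta(\widehat S)>C\psi(\Lambda+t)\big)\le e^{-t}.$$
*Consequently $\mathsf E\delta(\widehat S)\le C\psi(\Lambda)$ on $\mathcal P_0$, and $\mathsf E\Delta(\widehat S)\le C\psi(\Lambda)/\kappa$ on $\mathcal P_\kappa$ for $\kappa>0$.*

*Proof.* We analyze the statistics built from the first $\nu$ observations. They coincide with the actual ones on the event $\{\nu\le n\}$, whose complement has probability at most $2^{-n}e^{n/2}\le e^{-n/6}$.

Fix a relevant $S\in Q_m$ and $y\in M$. Write $f_y(X)=g(X_S)$ and regard $g$ as a vector in $[0,1]^N$. For a pair $e=(i,i')$ put $b_e=f_y(X^i)-f_y(X^{i'})$, and let
$$\Phi:=\sum_{e,e'}w_{ee'}A_{ee'}b_eb_{e'}.$$

*Step 1. The noise in the responses.* Let $B$ be the matrix with rows $x_e^\top$. Then
$$A=B(I+B^\top B)^{-1}B^\top=I-(I+BB^\top)^{-1}.$$
Hence the eigenvalues of $A$ lie in $[0,1]$, its rank is at most $\min(\nu,N)$, and
$$1-A_{ee}\ge(1+\|x_e\|^2)^{-1}\ge1/3. \tag{4}$$
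A principal submatrix of $A$ with its diagonal removed has norm at most 1. Therefore $H=(w_{ee'}A_{ee'})$ satisfies $\|H\|\le3$ and $\|H\|_F^2\le9\min(\nu,N)$.

Given $\nu$ and all $X^i$, the variables $\zeta_e=\eta_e-b_e$ are independent and centered, and
$$T_y(L,L')-\Phi=2b^\top H\zeta+\zeta^\top H\zeta.$$
Put $u_t:=\sqrt{t\min(n,N)}+t$. By (A) and Hoeffding's inequality, on $\{\nu\le n\}$ and outside an event of probability $4e^{-t}$,
$$|T_y(L,L')-\Phi|\le C(u_t+\|b\|\sqrt t). \tag{5}$$
If $L=S$, then $b=0$, and (5) becomes
$$|T_y(S,L')|\le Cu_t. \tag{6}$$

In Steps 2–4 the set $L$ is arbitrary and $L'=S$, so that $b_e=g^\top x_e$.

*Step 2. The mean of $\Phi$.* The counts $K_z$ are independent Poisson variables with means $\lambda_z=\frac n2\mathsf P(X_L=z)$. Cells with $\lambda_z=0$ are ignored. Given $K=(K_z)$, the vectors $x_e$ are independent, and those of cell $z$ have a common law $\mu_z$ that does not depend on $K$.

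With $\sigma_z^2=\operatorname{Var}(f_y(X)\mid X_L=z)\le1/4$ we have $\int(g^\top x)^2\mu_z(dx)=2\sigma_z^2$. Define
$$\mathcal E:=\mathsf E\|b\|^2=2\sum_z\sigma_z^2\,\mathsf EJ_z\le n.$$
We claim that
$$\mathsf E\Phi\ge\frac{\mathcal E^2}{9(N+\mathcal E)}. \tag{7}$$

Consider the kernel
$$k_W(x,x'):=(g^\top x)(g^\top x')\;x^\top\big(W^{-1}+xx^\top+x'x'^\top\big)^{-1}x'.$$
Let $\Gamma$ be the Gram matrix of $x,x'$ with respect to $W$. By the Woodbury identity, the last factor is the off-diagonal entry of $I-(I+\Gamma)^{-1}$. It equals
$$\frac{\Gamma_{12}}{(1+\Gamma_{11})(1+\Gamma_{22})-\Gamma_{12}^2}=\sum_{j\ge0}\frac{(x^\top Wx')^{2j+1}}{(1+x^\top Wx)^{j+1}(1+x'^\top Wx')^{j+1}}. \tag{8}$$
Each term is a positive semidefinite kernel by the Schur product theorem. Hence the form $\langle\mu,\mu'\rangle:=\iint k_W\,d\mu\,d\mu'$ is positive semidefinite.

Put
$$\rho_z(k):=\frac{(\lfloor k/2\rfloor+1)\lambda_z^2}{(k+1)(k+2)},\qquad\text{so that}\qquad \mathsf P(K_z=k)\rho_z(k)=\mathsf P(K_z=k+2)\Big\lfloor\frac{k+2}2\Big\rfloor .$$
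In particular, $\mathsf E\rho_z(K_z)=\mathsf EJ_z$. For $e\ne e'$ we have $A_{ee'}b_eb_{e'}=k_{W'}(x_e,x_{e'})$, where $W'$ is built from the remaining pairs. Sum over $e,e'$ and shift the count of the corresponding cell by 2 for each of the two pairs. This gives
$$\mathsf E\Phi=\mathsf E\sum_{z\ne z'}\rho_z(K_z)\rho_{z'}(K_{z'})\langle\mu_z,\mu_{z'}\rangle+\mathsf E\sum_z\Big(1+\frac4{J_z+2}\Big)\rho_z(K_z)\rho_z(K_z+2)\langle\mu_z,\mu_z\rangle .$$

The ratio $\rho_z(k)/\rho_z(k+2)$ equals $\frac{2J+3}{2J+1}$ for $k=2J$ and $\frac{2J+5}{2J+3}$ for $k=2J+1$. Both are at most $1+\frac4{J+2}$. Thus $\mathsf E\Phi\ge\mathsf E\langle\mu,\mu\rangle$ for the random measure $\mu=\sum_z\rho_z(K_z)\mu_z$. Keeping only the term $j=0$ of (8), we get
$$\mathsf E\Phi\ge\mathsf E\,v^\top Wv,\qquad v:=\int\frac{(g^\top x)\,x}{1+x^\top Wx}\,\mu(dx).$$
Since $x^\top Wx\le2$, we have $\mathsf E\,g^\top v\ge\mathcal E/3$. Also $g^\top W^{-1}g=\|g\|^2+\|b\|^2$. The Cauchy–Schwarz inequality yields
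$$(\mathcal E/3)^2\le\mathsf E(v^\top Wv)\;\mathsf E(g^\top W^{-1}g)\le(N+\mathcal E)\,\mathsf E\Phi,$$
which is (7).

*Step 3. Deleting a pair.* Let $\Phi_e$ and $w^e$ be the value of $\Phi$ and the weights after the pair $e$ is deleted. We show that
$$|\Phi-\Phi_e|\le C,\qquad\sum_e(\Phi-\Phi_e)^2\le C\|b\|^2. \tag{9}$$
In this step $i,j$ denote pairs. For $e$ in cell $z$ put
$$a_e:=b_e^2+(Ab)_e^2+\sum_jA_{ej}^2b_j^2+\frac1{J_z}\sum_{j\in z}b_j^2 .$$
Since $\|A\|\le1$, we have $\sum_ea_e\le4\|b\|^2$.

The vector $h=Wg$ solves $h+B^\top Bh=g$. As $B^\top B$ is a graph Laplacian, $B^\top Bh$ is nonnegative where $h$ is largest and nonpositive where $h$ is smallest. Therefore $h\in[0,1]^N$. Now $Ab=B(g-h)$ gives $|(Ab)_e|\le2$, and so $a_e\le7$. To prove (9) it remains to check that $|\Phi-\Phi_e|\le Ca_e$.

By the Sherman–Morrison formula, deleting $e$ adds $A_{ie}A_{ej}/(1-A_{ee})$ to $A_{ij}$. Hence
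$$\Phi-\Phi_e=2b_e\sum_jw_{ej}A_{ej}b_j-\frac{\sum_{i,j\ne e}w^e_{ij}A_{ie}A_{ej}b_ib_j}{1-A_{ee}}-\sum_{i,j\ne e}(w^e_{ij}-w_{ij})A_{ij}b_ib_j .$$
We have $|\sum_{j\ne e}A_{ej}b_j|\le2\sqrt{a_e}$. For any set $E$ of pairs,
$$\Big(\sum_{j\in E}|A_{ej}b_j|\Big)^2\le|E|\sum_{j\in E}A_{ej}^2b_j^2.$$
Apply the first bound to the unit part of the weights, and the second, cell by cell, to their additional part. In absolute value, the first term is then at most $12a_e$, and by (4) the second is at most $24a_e$.

In the third term only distinct $i,j$ of cell $z$ contribute, with the common coefficient $4/(J_z(J_z-1))$. By the bound on principal submatrices in Step 1, this term is at most $4a_e$ in absolute value. This proves (9).

*Step 4. Concentration of $\Phi$.* The bounds $\mathbb I\{K_z\ge2\}\le J_z\le\binom{K_z}2$ and $(K_z-1)/2\le J_z\le K_z/2$ show that
$$\mathsf EJ_z\asymp\lambda_z^2/(1+\lambda_z). \tag{10}$$
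Moreover, $\log\mathsf Ee^{uJ_z}\le Cu\,\mathsf EJ_z$ for $0\le u\le1$. For $\lambda_z\ge1$ this follows from $J_z\le K_z$. For $\lambda_z<1$ it follows from $\mathsf Ee^{uJ_z}-1\le u\,\mathsf EJ_ze^{J_z}\le Cu\lambda_z^2$. A pair in cell $z$ has $\mathsf E(\exp(b_e^2)\mid K)\le\exp(4\sigma_z^2)$, so
$$\log\mathsf E\exp(\|b\|^2)\le C\mathcal E. \tag{11}$$

Let $F=\exp(\theta\Phi)$, $F_e=\exp(\theta\Phi_e)$ and $G(K)=\mathsf E(F\mid K)$. All expectations below are finite because $|\Phi|\le3\nu$.

If $K_z$ is odd, then $G(K-\mathbf 1_z)=G(K)$. If $K_z=2J_z>0$, then $G(K-\mathbf 1_z)=\mathsf E(F_e\mid K)$ for each pair $e$ of cell $z$. In both cases convexity of $\Psi$ gives
$$K_z\Psi\big(G(K),G(K-\mathbf 1_z)\big)\le2\sum_{e\in z}\mathsf E\big(\Psi(F,F_e)\mid K\big).$$
Apply (B) to both terms of $\operatorname{Ent}F=\mathsf E\operatorname{Ent}(F\mid K)+\operatorname{Ent}G(K)$. We obtain
$$\operatorname{Ent}F\le3\,\mathsf E\sum_e\Psi(F,F_e).$$

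By (9), $\Psi(F,F_e)\le\theta^2(\Phi-\Phi_e)^2F$ for $|\theta|\le c$. Then (9), (B) and (11) imply
$$\operatorname{Ent}F\le C\theta^2\,\mathsf E(\|b\|^2F)\le C\theta^2(\operatorname{Ent}F+\mathcal E\,\mathsf EF).$$
After decreasing $c$, we have $\operatorname{Ent}F\le C\theta^2\mathcal E\,\mathsf EF$ for $|\theta|\le c$.

The derivative of $\theta^{-1}\log\mathsf EF$ equals $\operatorname{Ent}F/(\theta^2\mathsf EF)$. Integration gives $\log\mathsf E\exp(\theta(\Phi-\mathsf E\Phi))\le C\theta^2\mathcal E$ for $|\theta|\le c$. By this and (11), each of the inequalities
$$\Phi\ge\mathsf E\Phi-C(\sqrt{\mathcal Et}+t),\qquad\|b\|^2\le C\mathcal E+t$$
fails with probability at most $e^{-t}$. Combining them with (5) and (7), we find that on $\{\nu\le n\}$ and outside an event of probability $6e^{-t}$,
$$T_y(L,S)\ge\frac{\mathcal E^2}{9(N+\mathcal E)}-C(\sqrt{\mathcal Et}+u_t). \tag{12}$$

*Step 5. Conclusion.* Put $t_1=t+\log\big(11q\binom dm\big)$, so that $t_1\le C(q)(\Lambda+t)$. If $t_1>n/6$, then $\psi(t_1)\ge1/6$ and the assertion is trivial.

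Otherwise, with probability at least $1-e^{-t}$, we have $\nu\le n$, and (6) and (12) hold with $t_1$ for all $L,L',y$. By (3) and (6), $T_y(\widehat S,S)\le Cu$ for every $y$, where $u=u_{t_1}$. The number $\mathcal E$ belonging to $L=\widehat S$ and $y$ therefore satisfies
$$\frac{\mathcal E^2}{N+\mathcal E}\le C(\sqrt{\mathcal Et_1}+u).$$
If $\mathcal E\ge N$, this gives $\mathcal E\le Cu$. If $\mathcal E<N$, then $\mathcal E\le\min(n,N)$, so $\sqrt{\mathcal Et_1}\le u$ and $\mathcal E\le C\sqrt{Nu}$.

For the same $L$ and $y$ let
$$s:=\sum_z\lambda_z\sigma_z^2=\frac n2\,\mathsf E\operatorname{Var}(f_y(X)\mid X_L).$$
By (10) and the Cauchy–Schwarz inequality,
$$s^2\le\sum_z\frac{\lambda_z^2\sigma_z^2}{1+\lambda_z}\ \sum_z(1+\lambda_z)\sigma_z^2\le C\mathcal E(N+s).$$
Hence $s\le C(\sqrt{N\mathcal E}+\mathcal E)\le C(N^{3/4}u^{1/4}+u)$.

If $t_1\le N$, then $u\le2\sqrt{t_1\min(n,N)}\le2N$, and $s\le CN^{3/4}(t_1\min(n,N))^{1/8}$. If $t_1>N$, then $u\le2t_1$ and $s\le Ct_1$. Since also $s\le n$, in both cases $s\le Cn\psi(t_1)$. Summing over $y$ proves the tail bound. The bounds in expectation follow from $\psi(\Lambda+t)\le(1+t/\log2)\psi(\Lambda)$ and (1). □

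The bound $f_y\ge\kappa$ can be dropped at a logarithmic cost.

**Theorem 2.** *There are $C=C(q)$ and a rule $\widetilde S\in Q_m$ such that, for every law in $\mathcal P_0$,*
$$\mathsf E\Delta(\widetilde S)\le C\,\psi(\Lambda)\log^2\big(e/\psi(\Lambda)\big).$$

*Proof.* For $\tau\in(0,1]$ and $p\in[0,1]$ put
$$G_\tau(p)=\frac{\tau p(1-p)}{p+\tau(1-p)}.$$
Direct calculation gives
$$0\le G_\tau\le\tau,\qquad\int_0^1G_\tau(p)\frac{d\tau}\tau=-p\log p,\qquad G_\tau''(p)=-\frac{2\tau^2}{(p+\tau(1-p))^3}.$$
Set $\delta_{y,\tau}(L)=\mathsf EG_\tau(\mathsf P(Y=y\mid X_L))-\mathsf EG_\tau(f_y(X))\in[0,\tau]$. Then
$$\Delta(L)=\sum_y\int_0^1\delta_{y,\tau}(L)\frac{d\tau}\tau.$$
For $\tau/2\le\tau'\le\tau$ the function $8G_\tau-G_{\tau'}$ is concave, so $\delta_{y,\tau'}\le8\delta_{y,\tau}$ by Jensen's inequality. With $k=\lceil\log_2(e/\psi(\Lambda))\rceil$ it follows that
$$\Delta(L)\le q\,\psi(\Lambda)+8\sum_y\sum_{j=0}^{k-1}\delta_{y,2^{-j}}(L). \tag{13}$$

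Thin the Poisson sample by keeping every observation with $Y=y$ and every other one with probability $\tau$. The result is a Poisson sample of mean size at most $n/2$. In it the conditional probability of $y$ is $f_y/(f_y+\tau(1-f_y))$, which is still a function of $X_S$. By the decomposition of variance, its quantity $s=\sum_z\lambda_z\sigma_z^2$ equals $\frac n2\delta_{y,\tau}(L)$.

Define $\widetilde S$ as in (3), with the maximum also taken over the thinned samples with $\tau=2^{-j}$, $0\le j<k$. The proof of Theorem 1, with $k$ times as many events in the union bound, gives
$$\mathsf E\max_{y,j}\delta_{y,2^{-j}}(\widetilde S)\le C(q)\,\psi(\Lambda+\log k)\le C(q)\,k\,\psi(\Lambda).$$
Substitute this into (13). □

**Theorem 3.** *There is an absolute $c>0$ such that, for $0\le\kappa\le1/(4q)$ and any randomized rule $\widehat L\in Q_m$ based on $n$ observations, some law in $\mathcal P_\kappa$ satisfies*
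$$\mathsf P\big(\Delta(\widehat L)\ge c\,\psi(\Lambda)\big)\ge1/10 .$$

*Proof.* It suffices to construct laws with $Y\in\{-1,1\}$ and conditional probabilities at least $1/4$. Indeed, splitting the value $-1$ uniformly into $q-1$ values changes neither the losses nor the information in the sample.

*Step 1. A Fano-type inequality.* Choose $m$ disjoint blocks of $D=\lfloor d/m\rfloor\ge2$ features. Let $S=\{s_1,\dots,s_m\}$ contain one uniformly chosen feature from each block. Suppose the law $P_S$ of the data satisfies
$$D_{KL}(P_S\|P_*)\le\Lambda/20 \tag{14}$$
for all $S$, where $P_*$ does not depend on $S$.

If a fixed $L\in Q_m$ has $l_b$ elements in block $b$, then
$$\mathsf ED^{|S\cap L|}=\prod_b\big(1+l_b(1-1/D)\big)\le(2-1/D)^m\le D^{0.6m}.$$
Since $\Lambda\le2m\log D$, the first inequality in (B), applied to the likelihood ratio, gives $\mathsf E|S\cap\widehat L|\le0.7m$. By Markov's inequality,
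$$\mathsf P\big(|S\setminus\widehat L|>m/10\big)\ge2/9. \tag{15}$$

*Step 2. The term $\Lambda/n$.* Code two levels as $\pm1$. Let $X$ be uniform on $\{-1,1\}^d$ and
$$\mathsf E(Y\mid X)=\theta\prod_{j\in S}X_j,\qquad\theta^2=\min\{1/4,\Lambda/(20n)\}.$$
The divergence from the sample law with $\theta=0$ is at most $n\theta^2$, so (14) holds. Every $L\ne S$ in $Q_m$ has $\Delta(L)\ge\theta^2/2$. By (15), the loss is at least $c\min(1,\Lambda/n)$ with probability at least $2/9$.

This proves the theorem if $N<9\Lambda$. From now on $N\ge9\Lambda\ge6m$, and it remains to obtain the other term of $\psi$.

*Step 3. Construction.* A *domino of direction $b$* is a pair of points of $\{1,\dots,r\}^m$ that differ only in coordinate $b$. Put $R=\lfloor N/(6m)\rfloor$, so that $N/12\le mR\le N/6$.

Each direction has at least $N/3$ disjoint dominoes. Hence we can choose greedily $R$ dominoes of each direction, all disjoint. They leave some point $o$ uncovered.

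The law of $(X,Y)$ will be a mixture with one component for $o$ and one for each domino. In the component $o$, all features of block $b$ equal $o_b$ for each $b$, and $Y$ is a fair sign. Features outside the blocks are always constant.

In the component of a domino of direction $b$, all features of a block $b'\ne b$ equal coordinate $b'$ of the domino. The features of block $b$ take the two values of its coordinate $b$, coded as $\pm1$. The component has parameters $\xi\in\{0,1,2\}$ and signs $\epsilon_0$ and $\epsilon_j$, for $j$ in block $b$. We set
$$\mathsf P(X_{s_b}=a,\,Y=y)=\frac14\Big(1+\frac{\xi\epsilon_{s_b}a}{8}+\frac{\xi\epsilon_0y}{8}+\frac{\epsilon_{s_b}\epsilon_0\,ay}{64}\Big). \tag{16}$$
The other features $X_j$ of block $b$ have means $\epsilon_j/8$ and are independent of each other and of $(X_{s_b},Y)$.

In (16), $|\mathsf E(Y\mid X_{s_b})|\le17/48<1/2$. For $\xi=1$ the two variables are independent and all four probabilities exceed $1/6$. For $\xi\in\{0,2\}$ their covariance is at least $1/64$ in absolute value, so their mutual information is at least an absolute constant.

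The parameters are drawn independently for each domino, and all signs are independent and fair. Put
$$\omega=\frac{\min(n,N)}{400N},\qquad\lambda=c_0\min\Big\{\frac{(\Lambda\min(n,N))^{1/8}}{N^{1/4}},\ \frac nN\Big\}\le c_0,$$
where $c_0\le1$ is chosen below. With probability $\omega$ a domino is *heavy*: it has weight 1 and $\xi=1$. Otherwise it is *light*: it has weight $\lambda$, and $\xi$ equals 2 or 0 with probabilities $1/4$ and $3/4$. The point $o$ has weight $100n$.

Mix the components in proportion to their weights. The value of $X_S$ identifies the component, so $S$ is relevant for every choice of the parameters.

*Step 4. The divergence.* Consider the experiment in which each component produces a Poisson number of observations, with mean equal to its weight, and observations are tagged by their component. Let $P_S$ be the law of these data, averaged over the parameters. Let $P_*$ be the same law with $\xi=1$ everywhere. It does not depend on $S$.

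Under both laws the dominoes are independent. Within a domino, given the number of observations, the features other than $s_b$ are independent of the rest and have the same law under $P_S$ and $P_*$. So only the count $k$ and the sequence $(a_i,y_i)_{i\le k}$ contribute to the divergence.

Expand a product of $k\le3$ factors (16) and average over the signs. The surviving monomials contain $\xi$ only to the power 0 or 2, and $\mathsf E\xi^2=1$ for a light domino. Thus the two laws agree on all sequences with $k\le3$.

For $k\ge4$, the squared differences of their probabilities sum to at most $2(\lambda^k/k!)^2$. Because of the heavy case, each sequence has $P_*$-probability at least $\omega e^{-1}6^{-k}/k!$. Bounding the divergence of each domino by its $\chi^2$-divergence, we get
$$D_{KL}(P_S\|P_*)\le mR\,\frac{2e}{\omega}\sum_{k\ge4}\frac{(6\lambda^2)^k}{k!}\le\frac{CN\lambda^8}{\omega}\le Cc_0^8\Lambda .$$
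Choose $c_0$ so that (14) holds.

*Step 5. The loss.* Order the Poisson observations at random and apply $\widehat L$ to the first $n$. If there are fewer, return a fixed set. This happens with probability below $1/50$, by Chebyshev's inequality. Given the parameters and at least $n$ observations, the first $n$ are independent with the mixture law.

By Markov's inequality, with probability at least $19/20$ the number of heavy dominoes is at most $20\omega mR\le\min(n,mR/20)$. The total weight is then at most $102n$. If also $|S\setminus\widehat L|>m/10$, then at least $mR/20$ light dominoes have a direction $b$ with $s_b\notin\widehat L$. Within each of them $X_{\widehat L}$ is independent of $Y$.

Revealing the component can only reduce the loss. Hence on this event
$$\Delta(\widehat L)\ge c\,\frac{mR\lambda}{n}\ge c\min\Big\{1,\ \frac{N^{3/4}(\Lambda\min(n,N))^{1/8}}n\Big\}.$$
By (15), the event occurs together with at least $n$ observations with probability at least $2/9-1/20-1/50>1/10$. Some choice of $S$ and of the parameters therefore gives this bound with probability at least $1/10$. Taking the larger of this bound and that of Step 2 completes the proof. □

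A *score rule* returns the collection
$$\widehat{\mathbb S}=\arg\max_{L\in Q_m}F_L\big((X_L^i,Y^i)_{i\le n}\big).$$
Here the real functions $F_L$ are arbitrary and may share a random seed independent of the data. This covers maximization of any estimate of $I(X_L;Y)$ computed from the observations of $(X_L,Y)$.

**Theorem 4.** *Fix $r\ge2$, $\gamma>0$ and $0\le\kappa\le1/(4q)$. There are $c>0$ and $m_0$, depending only on $r$ and $\gamma$, with the following property. If $m\ge m_0$, $d\ge2m$ and $n\le N^{1-\gamma}$, then for every score rule some law in $\mathcal P_\kappa$ with relevant set $S$ satisfies*
$$\min_{L\in Q_m,\ L\ne S}\Delta(L)\ge c\qquad\text{and}\qquad\mathsf P\big(\widehat{\mathbb S}\ne\{S\}\big)\ge1/3 .$$

For comparison, let $\kappa>0$, $\gamma<1/7$ and $n=\lfloor N^{1-\gamma}\rfloor$, and let $\log d$ grow at most polynomially in $m$. Then $\psi(\Lambda)\to0$. By Theorem 1, $\mathsf P(\widehat S=S)\to1$ uniformly over the laws in $\mathcal P_\kappa$ with this gap.

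*Proof.* As before, take $Y\in\{-1,1\}$. We match moments, as in the lower bounds of [10], and then couple the two matched laws.

*Step 1. Two tables.* Fix an integer $h\ge2$ with $(h+1)\gamma>1$, and put $\rho=1/400$. There are vectors $p,p'$ with positive entries such that
$$\sum_ip_i^j=\sum_i(p_i')^j\quad(2\le j\le h),\qquad\sum_ip'_i=\rho^2\sum_ip_i,\qquad\sum_ip_i+\sum_ip_i'=1 .$$
To see this, start with $p'=(1,\dots,h)$ and $a=(\rho^{-2}-1)\sum_ip'_i$. The map sending $x\in\mathbb R^h$ to its first $h$ power sums has a nonzero Vandermonde Jacobian at $p'$. So for large $J$ some $x$ near $p'$ satisfies $\sum_ix_i=\sum_ip_i'$ and
$$\sum_ix_i^j+J(a/J)^j=\sum_i(p_i')^j,\qquad2\le j\le h.$$
Let $p$ consist of $x$ and $J$ entries $a/J$, and rescale both vectors.

Table I is a joint law of a cell and $Y$. For each $i$ it has one cell of type $+$ and one of type $-$, each of mass $p_i/2$. For each $i$ it also has two cells of type $0$, each of mass $p_i'/2$. The probability of $Y=1$ is $3/4$, $1/4$ and $1/2$ for the three types. Table II is obtained by interchanging $p$ and $p'$.

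Draw $(C_1,Y)$ from Table I. Toss an independent coin: with probability $\rho^2$ keep the type of $C_1$, and otherwise replace it by $0$. Draw $C_2$ from Table II conditionally on the resulting type. Then $(C_2,Y)$ follows Table II, and $C_2$ is independent of $Y$ given $C_1$.

Conditionally on $Y$, every function $\varphi(C_2)$ satisfies
$$\operatorname{Var}\mathsf E(\varphi\mid C_1)\le\rho^4\operatorname{Var}(\varphi\mid\text{type kept})\le\rho^2\operatorname{Var}\varphi.$$
So the conditional maximal correlation of $C_1$ and $C_2$ is at most $\rho$.

*Step 2. The factors.* Fix $\ell$ such that $r^\ell$ is at least the number of cells in a table. Let $Z$ be uniform on $\{1,\dots,r\}^{m-\ell}$ and independent of $(C_1,C_2,Y)$. For every value $z$, choose independent uniform injections $\pi_z,\pi_z'$ of the cells of the two tables into $\{1,\dots,r\}^\ell$. These are random parameters of the law.

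Put $U=\pi_Z(C_1)$ and $V=\pi'_Z(C_2)$. Under hypothesis 1 let $X=(Z,U,V)$, and under hypothesis 2 let $X=(Z,V,U)$, in both cases padded with constant features. The set $S$ of coordinates occupied by $(Z,U)$ is relevant.

Any other $L\in Q_m$ omits some $j\in S$, so $\Delta(L)\ge\Delta_j:=\Delta(\{1,\dots,d\}\setminus\{j\})$. Condition on the coordinates of $Z$ other than $j$. This represents $\Delta_j$, as a function of the injections, as an average of at least $r^{m-\ell-1}$ i.i.d. terms in $[0,\log2]$ whose law does not depend on $m$.

These terms have positive mean, because every cell of type 0 is a possible value of $C_2$ whatever $C_1$ is:

- If $j$ belongs to $U$, a term is positive when $\pi_z$ sends a $+$ cell and a $-$ cell to words that differ only at $j$.
- If $j$ belongs to $Z$, a term is positive when two values $z,z'$ differing only at $j$ have $\pi'_z=\pi'_{z'}$, and some word codes a $+$ cell under $\pi_z$ and a $-$ cell under $\pi_{z'}$.

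By Hoeffding's inequality, $\min_{j\in S}\Delta_j\ge c(r,\gamma)$ with probability tending to 1 as $m\to\infty$.

*Step 3. The scores.* The probability that some value of $Z$ occurs more than $h$ times in the sample is at most $n^{h+1}r^{-(m-\ell)h}=o(1)$. Exclude this event. Condition on the seed and on $(Z^i,Y^i)_{i\le n}$, but not on the injections. By (C), the vectors $\mathbf U=(U^i)$ and $\mathbf V=(V^i)$ have maximal correlation at most $\rho$.

They also have the same law. Different values of $Z$ are independent, so consider at most $h$ observations with one value of $Z$. By inclusion–exclusion, the probability of any sequence of words and responses is a fixed polynomial in the sums
$$\sum_{c}\mathsf P(c,Y=1)^j\,\mathsf P(c,Y=-1)^k,\qquad1\le j+k\le h,$$
taken over the cells of the table. For $j+k\ge2$ these sums agree for the two tables by the choice of $p,p'$. For $j+k=1$ they equal $1/2$.

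Let $F_1,F_2$ be the scores of the sets that are relevant under hypotheses 1 and 2. The rule fails under hypothesis 1 if $F_1(\mathbf U)\le F_2(\mathbf V)$, and under hypothesis 2 if $F_2(\mathbf U)\le F_1(\mathbf V)$. If $\mathbf U$ and $\mathbf V$ were independent, these two probabilities would sum to at least 1.

Dependence lowers each of them by at most $1/10$. Indeed, using extra independent randomization, write $F_1(\mathbf U)=Q(\alpha)$, where $\alpha$ is uniform on $(0,1)$ and $Q$ is the quantile function. The first failure event contains the disjoint events
$$\Big\{\tfrac{i-1}{20}<\alpha\le\tfrac i{20},\ \ F_2(\mathbf V)\ge Q\big(\tfrac i{20}\big)\Big\},\qquad1\le i\le19.$$
Under independence they miss at most $1/20$ of its probability, by monotonicity of $Q$. Dependence changes the probability of each of them by at most $\rho$. The second failure event is treated in the same way.

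Hence the failure probability, averaged over the two hypotheses and the injections, is at least $0.4-o(1)$. Discarding the injections with gap below $c(r,\gamma)$ costs another $o(1)$. For large $m$, one of the remaining laws has the required properties. □

## 4. Applications and limitations

*The mixed model.* Suppose $X$ has a density in $\mathbb R^d$, as in [9], and each axis is divided into $r$ given intervals. Suppose the conditional law of $Y$ depends only on which intervals contain the components of $X_S$. Apply the procedures to the interval numbers. Since $X_L$ carries at least as much information as its interval numbers, the bounds on $\Delta$ in Theorems 1 and 2 remain valid.

Theorems 3 and 4 also remain valid. Replace each level by an independent uniform point in a bounded part of its interval. This changes neither the losses nor the information in the sample, and the added noise can be included in the seed. In particular, Theorem 4 applies in this model to the nearest neighbor procedure of [9], with any number of neighbors.

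*Unknown number of relevant factors.* The statistic $T_y(L,L')$ is defined for sets of any sizes. Inequality (6) holds with $r^{|L'|}$ in place of $N$, and (12) holds for all $L$ with $|L|\le m$.

Fix $t$ and put $t_k=t+C_1k\log(ed/k)$. Call $L$ admissible if
$$T_y(L,L')\le C_2\big(\sqrt{t_k\min(n,r^k)}+t_k\big)$$
for all $y$, all $k\ge1$ and all $L'$ with $|L'|=k$. Select an admissible set of least size, or any set if there is none.

For large $C_1=C_1(q)$ and $C_2$, a union bound shows that, with probability at least $1-e^{-t}-e^{-n/6}$, the set $S$ is admissible and (12) holds with $t_m$ for all $|L|\le m$. Step 5 of the proof of Theorem 1 then applies. On this event the selected set has at most $m$ elements and quadratic loss at most $C(q)\psi(\Lambda+t)$, although the rule does not use $m$.

*Limitations.* The results concern sample size only. Procedure (3) examines all pairs of candidate sets, its constants have not been optimized, and no simulations are reported. For $\kappa=0$ a squared logarithm separates Theorems 2 and 3.

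## References

[1] C. Aksoylar, G. Atia, V. Saligrama, *Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach*, IEEE Trans. Inf. Theory, **63**:2 (2017), 749–776.

[2] L. Beretta, N. Harms, C. Koch, *Feature selection and junta testing are statistically equivalent*, Proc. SODA 2026; arXiv:2505.04604.

[3] L. Birgé, *Model selection via testing: an alternative to (penalized) maximum likelihood estimators*, Ann. Inst. H. Poincaré Probab. Statist., **42**:3 (2006), 273–325.

[4] S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities: a nonasymptotic theory of independence*, Oxford University Press, 2013.

[5] A. Bulinski, A. Kozhevin, *Statistical estimation of conditional Shannon entropy*, ESAIM, Probab. Stat., **23** (2019), 350–386.

[6] C.L. Canonne, I. Diakonikolas, D.M. Kane, A. Stewart, *Testing conditional independence of discrete distributions*, Proc. STOC 2018, 735–748.

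[7] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant, *Optimal algorithms for testing closeness of discrete distributions*, Proc. SODA 2014, 1193–1203.

[8] L. Comminges, A.S. Dalalyan, *Tight conditions for consistency of variable selection in the context of high dimensionality*, Ann. Stat., **40**:5 (2012), 2667–2696.

[9] A.A. Kozhevin, *Feature selection based on statistical estimation of mutual information*, Sib. Electron. Math. Rep., **18**:1 (2021), 720–728.

[10] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith, *Strong lower bounds for approximating distribution support size and the distinct elements problem*, SIAM J. Comput., **39**:3 (2009), 813–842.

[11] M. Rudelson, R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab., **18** (2013), no. 82.

[12] J. Seyfried, S. Sen, M. Tomamichel, *Testing (conditional) mutual information*, Proc. COLT 2025; arXiv:2506.03894.

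[13] J.R. Vergara, P.A. Estévez, *A review of feature selection methods based on mutual information*, Neural Comput. Appl., **24** (2014), 175–186.

[14] H.S. Witsenhausen, *On sequences of pairs of dependent random variables*, SIAM J. Appl. Math., **28**:1 (1975), 100–113.

[15] L. Wu, *A new modified logarithmic Sobolev inequality for Poisson point processes and several applications*, Probab. Theory Relat. Fields, **118** (2000), 427–438.
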